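# Diversity Fosters Learning with a Continuum of States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long-lived players face a common bandit, observe their own payoffs, and sample one another's actions. Cunha and Monte [2023] proved that diverse preferences lead to complete learning when there are two arms and finitely many states. We extend their theorem to any number of arms, real-valued qualities, and an arbitrary, possibly correlated, prior. The extension uses a condition on payoffs that is equivalent to their monotonicity assumption when states are finite. An example shows that monotonicity alone is not enough in general. With additive tastes, diversity is necessary as well as sufficient. A quantitative version of it makes posterior variances and average losses fall at rate $t^{-1/3}$ or faster in every equilibrium, uniformly over priors.

**Keywords:** Multi-armed bandit; Social learning; Heterogeneous players; Speed of learning

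**JEL Codes:** C73, D82, D83

## 1 Introduction

A person who keeps using one technology finds out how good it is, but she may never find out that another is better (Rothschild [1974]). Watching other people need not help, since they may be copying one another (Banerjee [1992], Bikhchandani et al. [1992]). Even when both sources of information are available, players with identical preferences end up making the same choice, which can be the wrong one (Aoyagi [1998], Camargo [2014]).

Cunha and Monte [2023] showed that diversity of preferences removes this failure. In their model a continuum of players choose between two arms, each with finitely many possible qualities, and in every state some players are nearly indifferent. They prove that almost every player learns the state in every equilibrium.

We ask whether this remains true when quality is a real number, as crop yields and success rates are. The change matters for two reasons. First, market shares cannot be expected to reveal the state. There are $K$ unknown qualities and only $K-1$ independent shares, and an equal improvement in all arms may change nobody's choice. Second, the finite proof is an induction that identifies the lowest state, then the next one, and so on. With a continuum there is no next state, and each state may have probability zero.

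Our main result (Theorem 1) establishes complete learning for any number of arms, any closed sets of qualities that are bounded below, and any prior. It contains the theorem of Cunha and Monte. Besides diversity and the absence of ties, it assumes that from every state the arms can be improved together, at least slightly, without changing anyone's best arm. This assumption cannot be replaced by monotonicity (Proposition 1). For additive tastes we obtain two further results. Diversity is exactly the condition for complete learning under all priors with a finite mean, including Gaussian ones (Theorem 2). With bounded qualities and regular tastes, learning also proceeds at a polynomial rate that does not depend on the prior (Theorem 3).

The idea is easiest to see with additive tastes. Consider all the states that generate the same long-run shares. Across these states, total quality consumed does not depend on who uses which arm. Players therefore cannot gain on average by departing from the assignment that sorts them by taste. Each of them could follow that assignment, so all of them do. Now take a player who uses arm $k$ and is nearly indifferent between $k$ and $l$. Since she stays with $k$, her knowledge of its quality must never lead her to expect that $l$ is better. The same holds for her counterpart on arm $l$. These two requirements are compatible only if each quality determines the other. Thus the shares and the quality of a single arm together reveal the whole state.

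### 1.1 Related Literature

The model is that of Camargo [2014], with the heterogeneous preferences of Cunha and Monte [2023]. Camargo allows many arms and obtains efficiency from heterogeneous priors. Cunha and Monte is the closest paper, and we take from it the ideas of starting at the lowest qualities and of using nearly indifferent players. Our Lemma 2 adapts their first five lemmas, which build on Aoyagi [1998], Rosenberg et al. [2009] and Camargo [2014].

Goeree et al. [2006] show that rich private values yield learning when agents act once and signals are exogenous. Smith and Sørensen [2000] show that heterogeneous preferences can also confound learning, and Proposition 1 is a failure of that kind. Koh and Li [2026] study short-lived agents with diverse tastes who learn about binary qualities from public outcomes. In our model outcomes are private.

Several of our tools are borrowed. The comparison with a player who imitates others is in the spirit of Banerjee and Fudenberg [2004], and the adding-up argument resembles the no-trade theorem of Milgrom and Stokey [1982]. Our diversity assumption is a relative of the connected substitutes condition of Berry et al. [2013]. Theorem 2 uses the inversion of market shares familiar from Berry [1994] and Norets and Takahashi [2013].

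On speed, Vives [1993] finds that public precision grows like $t^{1/3}$ in a Gaussian model with exogenous signals, and Amador and Weill [2012] add private observation of actions to such a model. Harel et al. [2021] and Rospuskova [2026] study exponential rates with two states. None of these models has experimentation, and their rates are not uniform over priors.

## 2 Model

Players form a probability space $(I,\mathcal I,\lambda)$. In each period $t=1,2,\dots$, each player chooses an arm $a_t\in A=\{1,\dots,K\}$, where $K\ge2$. The state is $\theta\in\Theta=\Theta_1\times\dots\times\Theta_K$, and each $\Theta_k\subseteq\mathbb R$ is closed. The common prior $\pi$ is any Borel probability on $\Theta$.

When player $i$ chooses $k$, her payoff is drawn from a distribution $g^i(\cdot|k,\theta)$ on $\mathbb R$, independently across periods given $\theta$. Its mean $r^i_k(\theta_k)$ is strictly increasing in $\theta_k$ and $\pi$-integrable. We often write $r^i_k$ for $r^i_k(\theta_k)$. She observes this payoff and the current action $b_t$ of an anonymous, randomly drawn player.

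A strategy maps private histories to mixed actions. Primitives and strategy profiles are jointly measurable in the player and their other arguments. A profile determines, recursively, the shares
$$m_t(k,\theta)=\int \mathbb P^i(a_t=k\mid\theta)\,d\lambda(i).$$
Given $\theta$, each $b_t$ is an independent draw from $m_t(\cdot,\theta)$. A strategy is *optimal* if it maximizes $\mathbb E\sum_t\delta^{t-1}r^i_{a_t}$, where $\delta\in[0,1)$. For $\delta=0$ we require that every choice maximize the current expected payoff.

**Definition 1 (Equilibrium).** *An equilibrium is a profile in which almost every player's strategy is optimal given the shares that the profile generates.*

For $\delta=0$ an equilibrium can be built period by period. For $\delta>0$ our results apply to every equilibrium, and we do not address existence.

Let $d^i(z)$ be the best arm of player $i$ in state $z$, and let $D_k(z)=\lambda\{d^i(z)=k\}$. Our first assumption is diversity. For each $z\in\Theta$, each nonempty $B\subsetneq A$ and each $\eta>0$,
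$$\lambda\Big\{0<\max_{k\notin B}r^i_k(z_k)-\max_{l\in B}r^i_l(z_l)<\eta\Big\}>0.\tag{A1}$$
The second rules out ties. For each $z\in\Theta$ and $k\ne l$,
$$\lambda\{r^i_k(z_k)=r^i_l(z_l)\}=0.\tag{A2}$$
For two arms these are assumptions A1 and A2 of Cunha and Monte. The third assumption says that qualities can be raised in step without changing anyone's best arm.

**(A3)** For each $z\in\Theta$ there are a constant $L\geq1$, continuous strictly increasing scales $v_k:\Theta_k\to\mathbb R$ with $v_k(z_k)=0$, and, for each player, $C^2$ functions $f^i_k:[0,1]\to\mathbb R$ with $(f^i_k)'\ge1/L$ and $(f^i_k)''\ge-L$, such that:

(a) $r^i_k(x)\ge f^i_k(\min\{v_k(x),1\})$ for all $x\ge z_k$ in $\Theta_k$, with equality if $v_k(x)<1$;

(b) if $d$ is her unique best arm at $z$, then for all $k\neq d$ and $\tau\in[0,1]$,
$$0<f^i_d(\tau)-f^i_k(\tau)\le L\,[f^i_d(0)-f^i_k(0)].$$

The scales and the constant are common to all players but may depend on $z$. The assumption covers three leading cases.

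*Finitely many states.* Cunha and Monte assume that there is $c>0$ such that $r^i_k(x')-r^i_k(x)\ge c$ whenever $x'>x$. For finite $\Theta$ this is equivalent to A3. In one direction, take $f^i_k(\tau)=r^i_k(z_k)+c\tau$ and scales with $v_k(x)\geq1$ for all $x>z_k$. In the other, part (a) gives $r^i_k(x)-r^i_k(z_k)\ge\min\{v_k(x),1\}/L$.

*Additive tastes.* We call tastes additive if $r^i_k(x)=x+\varepsilon^i_k$. More generally, let $r^i_k(x)=u^i(x+\varepsilon^i_k)$, where $u^i$ is $C^2$, $1/M\le (u^i)'\le M$ and $(u^i)''\ge-M$. Then A3 holds with $v_k(x)=x-z_k$, $f^i_k(\tau)=u^i(z_k+\tau+\varepsilon^i_k)$ and $L=M^2$.

*Two arms and single crossing.* Let $r^i_k(x)=\rho_k(x,\xi^i)$, with $\xi^i$ in a compact interval. Suppose that each $\rho_k$ is $C^2$ on $\mathbb R^2$, that $\partial_x\rho_k>0$, and that $\partial_\xi\rho_1(x,\xi)>\partial_\xi\rho_2(x',\xi)$ for all $x,x',\xi$. Under A1 some type $\xi^*$ is indifferent at $z$. Let $v_k(x)=[\rho_k(x,\xi^*)-\rho_k(z_k,\xi^*)]/\eta$ for a small $\eta>0$, and let $f^i_k(\tau)=\rho_k(v_k^{-1}(\tau),\xi^i)$. By compactness the derivative bounds hold, and $f^i_1-f^i_2$ lies between two fixed positive multiples of $\xi^i-\xi^*$. This gives A3.

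## 3 Results

We reach the main theorem through five lemmas. The first three reduce long-run play to a static problem, and the last two solve that problem. We then discuss the role of the assumptions and the speed of learning. Proofs not given in the text are in the appendix.

**Definition 2 (Complete Learning and Efficiency).** *Learning is complete if, for almost every player, her posterior almost surely converges weakly to the point mass at $\theta$. An equilibrium is efficient if almost every player almost surely chooses a best arm in all but finitely many periods.*

With finitely many states and a full-support prior, complete learning means that every state is identified in the sense of Cunha and Monte.

A player can always move to some arm and stay there. This limits how much she can expect to gain from a switch. Let $\ell^i_k=\max_l r^i_l-r^i_k$ be her loss from arm $k$, and let $R^i_t=\mathbb E\,\ell^i_{a_t}$.

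**Lemma 1 (Gains from switching are summable).** *If player $i$ uses an optimal strategy, there are numbers $e^i_t\ge0$ with the following properties.*

1. *If an arm $c$ is selected, possibly at random, from her history through period $t$, then $\mathbb E[r^i_c-r^i_{a_t}]\le e^i_t$.*
2. *If $c$ is selected from her history before period $n$, then both $R^i_n$ and $\sum_{t\ge n}e^i_t$ are at most $\mathbb E\,\ell^i_c/(1-\delta)$.*

In the long run a player settles on one arm, learns its quality, and learns the shares. Let $\mathcal F^i_\infty$ be the completed $\sigma$-algebra generated by her entire history.

**Lemma 2 (Long-run play).** *Assume A2 and fix an equilibrium. For almost every $i$, the action $a_t$ almost surely settles on an arm $a_\infty$ that maximizes $\mathbb E[r^i_k\mid\mathcal F^i_\infty]$. Let $p^i_k(\theta)=\mathbb P^i(a_\infty=k\mid\theta)$ and $S(\theta)=\int p^i(\theta)\,d\lambda$. Then $m_t(\cdot,\theta)\to S(\theta)$ almost surely, and $S(\theta)$ and $\theta_k1\{a_\infty=k\}$ are $\mathcal F^i_\infty$-measurable.*

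The states that generate the same long-run shares must therefore satisfy a static condition: a player who knows her own arm's quality does not want to leave it.

**Definition 3 (Pool).** *A probability $P$ on $\Theta$ is a pool with shares $s\in\Delta(A)$ if there is a measurable map $(i,\theta)\mapsto p^i(\theta)\in\Delta(A)$ such that:*

*(P1) $\int p^i(\theta)\,d\lambda=s$ for $P$-almost every $\theta$;*

*(P2) for almost every $i$, the functions $r^i_k$ are $P$-integrable, and*
$$\mathbb E_P\big[p^i_k(\theta)\,h(\theta_k)\,(r^i_k-r^i_l)\big]\ge0$$
*for all $k,l$ and all bounded Borel $h\ge0$.*

**Lemma 3 (Equal shares form a pool).** *Assume A2 and fix an equilibrium. For almost every value $s$ of $S$, the conditional distribution $\pi_s$ of $\theta$ given $S=s$ is a pool with shares $s$.*

It remains to show that, within a pool, one quality determines all the others.

**Definition 4 (Revealing Event).** *A Borel set $E\subseteq\Theta$ is revealing for $P$ if, for every $k$ and up to $P$-null sets, $E$ has the form $\{\theta_k\in T_k\}$ with $T_k$ Borel, and $\theta$ is a Borel function of $\theta_k$ on $E$.*

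The next lemma is the central step. It applies the argument of the introduction near the lowest qualities in the pool. To add up gains across players with different payoffs, it measures all of them on one concave scale.

**Lemma 4 (The bottom of a pool is revealing).** *Assume A1–A3, and let each $\Theta_k$ be bounded below. Then every pool has a revealing event of positive probability.*

We cannot proceed state by state, but we can remove a largest revealing event and examine what is left.

**Lemma 5 (Every pool is revealing).** *Under the same assumptions, $\Theta$ is revealing for every pool.*

*Proof.* A countable union of revealing events is revealing, because $\theta_k$ determines the first event in the union that occurs and then determines $\theta$. So some revealing event $E$ has maximal probability. Suppose $P(E)<1$. For each $k$, the indicator of $E^c$ is almost surely a function of $\theta_k$, and it can be absorbed into $h$ in (P2). Hence $P(\cdot\mid E^c)$ is a pool. By Lemma 4 it has a revealing event $E'$ of positive probability. Then $E\cup(E'\cap E^c)$ is revealing for $P$ and has larger probability than $E$, a contradiction. □

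**Theorem 1 (Complete Learning).** *Assume A1–A3, and let each $\Theta_k$ be bounded below. For every number of arms and every prior, learning is complete in every equilibrium.*

*Proof.* Fix $k$. By Lemmas 3 and 5, for almost every $s$ the state is $\pi_s$-almost surely a function of $\theta_k$. The conditional distribution of $\theta$ given $(S,\theta_k)$ is therefore almost surely a point mass, so $\theta=\Psi_k(S,\theta_k)$ almost surely for some Borel $\Psi_k$. By Lemma 2,
$$\theta=\sum_k1\{a_\infty=k\}\,\Psi_k(S,\theta_k)$$
is $\mathcal F^i_\infty$-measurable for almost every $i$. Martingale convergence, applied to a countable convergence-determining family of bounded continuous functions, shows that her posterior converges to the point mass at $\theta$. □

Since $a_\infty$ maximizes $\mathbb E[r^i_k\mid\mathcal F^i_\infty]$, complete learning implies efficiency.

**Corollary 1 (Efficiency).** *Under the assumptions of Theorem 1, every equilibrium is efficient.*

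With finitely many states, A3 is uniform monotonicity. One might hope that uniform monotonicity is enough in general. It is not, because groups that trade off the two qualities at different rates can offset each other's effect on the shares.

**Proposition 1 (Monotonicity is not enough).** *There is an economy with $K=2$, $\Theta=[0,2]^2$ and $\delta=0$ that satisfies A1 and A2, in which every $r^i_k$ is continuous and piecewise linear with slopes between $1$ and $101$, and no equilibrium is efficient.*

For additive tastes we can drop the lower bound on qualities, and diversity becomes an exact condition.

**Theorem 2 (Diversity is necessary and sufficient).** *Let $\Theta=\mathbb R^K$, let tastes be additive and satisfy A2, and fix $\delta$. The following are equivalent.*

1. *A1 holds.*
2. *For every prior with a finite mean and all payoff distributions with means $r^i_k$, learning is complete in every equilibrium.*
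3. *For every such prior and payoff distributions, every equilibrium is efficient.*

Finally we bound the speed of learning. For this we assume that the mass of nearly indifferent players is proportional to the margin. That is, there is $\kappa\in(0,1]$ such that, for all $z\in\Theta$, $k\ne l$ and $x\in(0,1]$,
$$\lambda\{d^i(z)=k,\ r^i_k(z_k)-r^i_l(z_l)<x\}\ge\kappa x,\qquad \lambda\{|r^i_k(z_k)-r^i_l(z_l)|\le x\}\le x/\kappa.\tag{A4}$$
Logit and probit tastes satisfy A4 when $\Theta$ is bounded.

**Theorem 3 (Speed of Learning).** *Let $\Theta=[0,1]^K$, let tastes be additive and satisfy A4, and let realized payoffs from arm $k$ lie in $[\varepsilon^i_k,\varepsilon^i_k+1]$. Write $\hat\theta^i_t$ for player $i$'s posterior mean at the start of period $t$. There is a constant $C$, depending only on $K$, $\kappa$ and $\delta$, such that for every prior, every equilibrium and every $t$,*
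$$\mathbb E|\theta-\hat\theta^i_t|^2\le Ct^{-1/3}\quad\text{for every } i,\qquad\text{and}\qquad\int R^i_t\,d\lambda\le Ct^{-1/3}.$$

No bound that is uniform over priors can be better than $1/t$. Take two arms, logit tastes, Bernoulli payoffs net of tastes, and two equally likely states $(\frac12\pm\sigma,\frac12)$. Only a mass $O(\sigma)$ of players lack a dominant arm, so the shares are bounded away from zero and differ across states by $O(\sigma)$. Each period's observations then have relative entropy $O(\sigma^2)$. When $\sigma$ is a small multiple of $t^{-1/2}$, the posterior variance in period $t$ is therefore of order $1/t$. We do not know the best exponent between $1/3$ and $1$.

## Appendix A Proofs

We omit the superscript $i$ when the player is clear.

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $\bar R_t=(1-\delta)\sum_{j\ge0}\delta^jR_{t+j}$. Suppose $c$ is selected from the history before period $t$. The player could follow her strategy until then and play $c$ forever after, so optimality gives $\bar R_t\le\mathbb E\,\ell_c$. Define
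$$e_t=R_t-\bar R_{t+1}=\frac{\bar R_t-\bar R_{t+1}}{1-\delta}.$$
If $c$ is selected from the history through period $t$, then $\mathbb E[r_c-r_{a_t}]=R_t-\mathbb E\,\ell_c\le e_t$. Taking $c=a_t$ shows that $e_t\ge0$. Finally, both $R_n$ and $\sum_{t\ge n}e_t$ are at most $\bar R_n/(1-\delta)$. □

*Proof of Lemma 2.* Let $\mu_t(k)$ be the expectation of $r_k$ given the history before period $t$. It converges almost surely to $\mu_\infty(k)=\mathbb E[r_k\mid\mathcal F_\infty]$. By Lemma 1,
$$\sum_t\mathbb E\big[\max_k\mu_t(k)-\mu_t(a_t)\big]<\infty.$$
So, almost surely, every arm played infinitely often maximizes $\mu_\infty$.

On the event that $k$ is played infinitely often, its average payoff converges to $r_k(\theta_k)$. On that event the history determines $\theta_k$, and $\mu_\infty(k)=r_k(\theta_k)$. Two arms played infinitely often must therefore have the same mean. By A2 and Fubini's theorem, this has probability zero for almost every player. Thus actions settle.

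Dominated convergence now gives $m_t(\cdot,\theta)\to S(\theta)$ for almost every $\theta$. By the strong law for independent bounded variables, the empirical distribution of $b_1,\dots,b_t$ has the same limit. □

*Proof of Lemma 3.* Take $p$ from Lemma 2. Property (P1) follows from the definition of $S$. Let $J$ be a half-open interval with rational endpoints, and let $T$ be a Borel set of shares. For almost every $i$, the event $\{a_\infty=k,\ \theta_k\in J,\ S\in T\}$ belongs to $\mathcal F^i_\infty$, and $\mu_\infty(k)\ge\mu_\infty(l)$ on it. Hence
$$\mathbb E\big[p^i_k(\theta)\,1\{\theta_k\in J\}\,1\{S\in T\}\,(r^i_k-r^i_l)\big]\ge0.$$
Since $T$ is arbitrary, the inequality in (P2) holds with $P=\pi_s$ and $h=1_J$ for almost every $s$. There are countably many triples $(k,l,J)$. By Fubini's theorem, for almost every $s$, integrability and all these inequalities hold for almost every $i$. A finite signed measure that is nonnegative on all such intervals is nonnegative, which gives (P2). □

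### A.2 Proof of Lemma 4

Let $P$ be a pool with shares $s$. All expectations are under $P$. Let $z_k$ be the essential infimum of $\theta_k$. Since $\Theta_k$ is closed and bounded below, $z\in\Theta$. Write $d^i=d^i(z)$, which is unique for almost every player by A2. Take $L$, $v_k$ and $f^i_k$ from A3 at $z$.

*Step 1: $s=D(z)$.* Fix $k$ and let $E_n=\{\theta_k<z_k+1/n\}$, an event of positive probability. Consider a player with $d^i=d\ne k$. By A3(a), $r_k$ is right-continuous at $z_k$. So for large $n$ we have $r_k(\theta_k)<r_d(z_d)\le r_d(\theta_d)$ almost surely on $E_n$, and (P2) forces $p^i_k=0$ almost surely there. By (P1) and the reverse Fatou lemma,
$$s_k=\limsup_n\int\mathbb E[p^i_k\mid E_n]\,d\lambda\le\lambda\{d^i=k\}=D_k(z).$$
Both sides sum to one over $k$, so equality holds for every $k$.

*Step 2: a common scale.* Let $\varphi(\tau)=-L^{-2}e^{-L^2\tau}$ and define
$$Y_k=\min\{v_k(\theta_k),1\},\qquad Z_k=\varphi(Y_k).$$
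The function $\varphi$ is more risk averse than every $f^i_k$ in the sense of Pratt [1964]. Indeed, the derivative bounds in A3 imply that $\beta^i_k=(f^i_k)'/\varphi'$ is nondecreasing and at least $1/L$. Integrating $(f^i_k)'=\beta^i_k\varphi'$ gives
$$f^i_k(\tau')-f^i_k(\tau)\ge\beta^i_k(\tau)\,[\varphi(\tau')-\varphi(\tau)]\qquad\text{for all }\tau,\tau'\in[0,1].\tag{1}$$

*Step 3: players sort by taste.* Consider a player with $d^i=d\ne k$. On $\{Y_k<1\}$, A3 and (1) give
$$r_d-r_k\ \ge\ f_d(Y_d)-f_k(Y_k)\ >\ f_d(Y_d)-f_d(Y_k)\ \ge\ \beta_d(Y_k)(Z_d-Z_k).$$
Apply (P2) with $h=1\{Y_k<1\}/\beta_d(Y_k)$. Since also $Z_k\ge Z_d$ on $\{Y_k=1\}$, we obtain
$$\mathbb E\big[p^i_k\,(Z_k-Z_{d^i})\big]\ge0,\tag{2}$$
with equality only if $p^i_k=0$ almost surely on $\{Y_k<1\}$.

Sum the left side of (2) over $k$ and integrate over players. By (P1) and Step 1, the total is
$$\sum_ks_k\,\mathbb EZ_k-\sum_kD_k(z)\,\mathbb EZ_k=0.$$
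So equality holds in (2) for almost every player. On $\{Y_k<1\}$, arm $k$ is therefore used only by players with $d^i=k$. Their mass equals $s_k$, so (P1) gives
$$p^i_k=1\ \text{ almost surely on }\{Y_k<1\},\ \text{ for almost every } i \text{ with } d^i=k.\tag{3}$$

*Step 4: nearly indifferent players.* For $k\neq l$, write $k\to l$ if, for every $\eta>0$, a positive mass of players have $d^i=k$ and $r_k(z_k)-r_l(z_l)<\eta$. By A1, every nonempty proper subset of $A$ receives an edge from its complement. The graph is therefore strongly connected, and every edge lies on a cycle.

Fix an edge $k\to l$ and $\eta>0$, and choose such a player who satisfies (3) and (P2). On $\{Y_k<1\}$, A3 and (1) give
$$r_l-r_k\ \ge\ f_l(Y_l)-f_l(Y_k)-L\eta\ \ge\ \beta_l(Y_k)(Z_l-Z_k)-L\eta.$$
For a Borel set $T\subseteq[0,1)$, apply (P2) with $h=1\{Y_k\in T\}/\beta_l(Y_k)$. By (3), this yields
$$\mathbb E\big[1\{Y_k\in T\}(Z_l-Z_k)\big]\le L^2\eta.$$
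Let $\eta\to0$, and recall that $Z_l\le Z_k$ on $\{Y_k=1\}$. We conclude that
$$\mathbb E[Z_l\mid Z_k]\le Z_k\qquad\text{whenever }k\to l.\tag{4}$$

*Step 5: the rescaled qualities coincide.* By (4), means weakly decrease along edges. Since every edge lies on a cycle, they are equal, and (4) holds with equality almost surely. Jensen's inequality then gives
$$\mathbb E\sqrt{1+Z_l^2}\ \ge\ \mathbb E\sqrt{1+Z_k^2}$$
along each edge. By strict convexity, equality requires $Z_l=Z_k$ almost surely. Going around a cycle again forces equality. Thus $Y_1=\dots=Y_K$ almost surely.

Let $E=\{Y_1<1\}$. It has positive probability, by the definition of $z_1$ and the continuity of $v_1$. It coincides almost surely with $\{Y_k<1\}$ for every $k$. On $E$ we have $\theta_l=v_l^{-1}(v_k(\theta_k))$ for all $k$ and $l$. Hence $E$ is revealing. □

### A.3 Proof of Proposition 1

*States.* Payoffs are deterministic, so one trial reveals an arm's quality. Let $x_n=2^{-n}$ for $n\ge0$. In state $\omega_n$ the qualities are $x_n$ and $x_{n+1}$, with the even index assigned to arm 1 and the odd index to arm 2. The prior gives probability $2^{-n-2}$ to $\omega_n$ and probability $1/2$ to $(2,2)$.

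*Players.* Each player has a home arm $j$, another arm $j'$, and parameters $(\alpha,u)$, with
$$r_j(x)=x+100\max\{x-1,0\},\qquad r_{j'}(x)=\alpha x+u.$$
Let $\nu=1/207.5$. There are two kinds of players.

- For each home arm, there is a mass $103\nu$ of *regular* players, with $\alpha=1$ and $u$ uniform on $(0,103)$.
- For each $n\ge0$, *group $n$* has mass $\nu(x_n-x_{n+2})$, with $\alpha=20$ and $u$ uniform on $(-9x_n,-8.5x_n)$. Its home arm is 1 if $n$ is even and 2 if $n$ is odd.

The masses sum to one, and A2 holds because $u$ is atomless. For A1, take $z$ with $z_j\ge z_{j'}$. A regular player with home arm $j$ is indifferent at $u^*=r_j(z_j)-z_{j'}\in[0,102]$. If $u^*>0$, there are players arbitrarily close to it on both sides. If $u^*=0$, then $z_1=z_2\le1$, and the regular players with small $u$ slightly prefer their other arm, for each home arm. So A1 holds.

*Play.* Fix an equilibrium. The prior mean payoff of the home arm is at least $51$. Hence all groups, and all regular players with $u\le1$, start at home. First-period shares do not depend on the state. The first payoff reveals whether the state is $(2,2)$, and from now on we suppose that it is not.

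Regular players with $u>1$ choose $j'$ from period 2 on. Since $102\nu>1/3$, both shares in period 2 lie in $[1/3,2/3]$.

A player who finds $x_0$ at home knows the state. One who finds $x_m$ with $m\ge1$ knows that the other quality is $2x_m$ or $x_m/2$, with odds of $2$ in favor of the higher value. The action she samples in period 2 can raise these odds to at most $4$.

A regular player with $u\le1$ who does not know the state expects the other quality to be $1.5x_m$, so she tries it in period 2. From period 3 on, all regular players therefore choose their best arm. Their mass on arm 1 is $103\nu+\nu(\theta_1-\theta_2)$.

Now consider a member of group $n$ who finds $x_m$ at home, so that $m$ and $n$ have the same parity. If $m\le n$, then $r_{j'}-r_j\ge9x_m+u>0$, and she leaves for good. If $m\ge n+2$ and her odds are at most $4$, her expected gain from leaving is at most
$$20\left(\tfrac45\cdot2+\tfrac15\cdot\tfrac12\right)x_m-x_m+u=33x_m+u\le8.25x_n+u<0.$$
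She therefore stays in periods 2 and 3. The groups that leave arm $j$ have total mass $\nu\sum_{n=m,m+2,\dots}(x_n-x_{n+2})=\nu\theta_j$. The groups' mass on arm 1 is thus $\nu-\nu\theta_1+\nu\theta_2$.

Adding the two kinds of players, the share of arm 1 in period 3 is $104\nu$ in every state $\omega_n$. Samples from that period carry no further information, and by induction play never changes again.

In state $\omega_{n+1}$, group $n$ finds $x_{n+2}$ and stays at home forever. Yet its gain from leaving is $20x_{n+1}-x_{n+2}+u=9.75x_n+u>0$. The equilibrium is not efficient. □

### A.4 Proof of Theorem 2

*1 implies 2.* Lemmas 2 and 3 apply. By the proof of Theorem 1, it suffices to show that $\Theta$ is revealing for every pool $P$. Let $s$ be the shares of $P$.

We first show that every $s_l$ is positive. If $s_l=0$, then $p^i_l=0$ almost surely for almost every $i$. Summing (P2) over $k\ne l$ with $h=1$ gives
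$$\varepsilon^i_l-\max_{k\ne l}\varepsilon^i_k\le M:=\mathbb E_P[\max_k\theta_k-\theta_l]$$
for almost every $i$. This contradicts A1 for $B=A\setminus\{l\}$ at the state with $z_l=-M$ and all other coordinates zero.

Next we find $z$ with $D(z)=s$. Let
$$G(z)=\int\big[\max_k(z_k+\varepsilon^i_k)-\max_k\varepsilon^i_k\big]\,d\lambda.$$
By A2 and dominated convergence, $G$ is differentiable with gradient $D$. The function $G(z)-s\cdot z$ is unchanged when a constant is added to all coordinates, so we may restrict it to $\max_kz_k=0$. On that set, $-s\cdot z\ge(\min_ks_k)|z|_\infty$, while
$$G(z)\ge-\int\min\big\{|z|_\infty,\ \max_k\varepsilon^i_k-\min_k\varepsilon^i_k\big\}\,d\lambda=-o(|z|_\infty)$$
as $|z|_\infty\to\infty$. The function therefore attains its minimum, and there $D(z)=s$.

Now put $Y_k=Z_k=\theta_k-z_k$, which is integrable. We have the identity
$$r_l-r_k=Z_l-Z_k+r_l(z_l)-r_k(z_k).$$
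Steps 3–5 of Appendix A.2 thus apply with $\beta=L=1$, with each event $\{Y_k<1\}$ replaced by $\Theta$, and with $T$ any Borel subset of $\mathbb R$. They give $\theta_1-z_1=\dots=\theta_K-z_K$ almost surely, so $\Theta$ is revealing.

*2 implies 3.* This follows from Lemma 2.

*3 implies 1.* Suppose A1 fails at $(z,B,\eta)$, and let $\Gamma^i$ be the difference of maxima in A1. We may assume that $\lambda\{\Gamma^i\ge\eta\}>0$. Otherwise $\Gamma^i<0$ for almost every player, and we can raise $z$ by one on $B$, replace $B$ by its complement, and take $\eta=1$.

Choose $M$ with $\lambda\{\eta\le\Gamma^i<M\}>0$, and obtain $z'$ from $z$ by adding $M$ to the coordinates in $B$. Let payoffs be deterministic. Let the prior put probability $q>0$ on $z'$ and $1-q$ on $z$, where $qM/(1-\delta)<(1-q)\eta$.

Suppose every player chooses $d^i(z)$ forever. The shares are then uninformative. A player with $\Gamma^i<0$ is using her best arm in both states. A player with $\Gamma^i\ge\eta$ learns nothing and gains nothing until she tries an arm in $B$. In state $z$, that trial costs at least $\eta$ and brings no later gain. In state $z'$, it brings at most $M$ per period. By the choice of $q$, the profile is an equilibrium. In state $z'$, the players with $\eta\le\Gamma^i<M$ never use their best arm. □

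### A.5 Proof of Theorem 3

Throughout, $C$ denotes a constant that depends only on $K$, $\kappa$ and $\delta$, and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm.

Draw a player $i$ from $\lambda$, independently of $\theta$, and generate her history. Her sample $b=(b_1,b_2,\dots)$ has the same conditional law for every player, so $i$ is independent of $(\theta,b)$. Let $\mathbb E_t$ denote expectation given $b_{<t}=(b_1,\dots,b_{t-1})$ alone. Define
$$\Delta=\theta-\theta_K\mathbf 1,\qquad z_t=\mathbb E_t\Delta,\qquad V_t=\|\Delta-z_t\|^2,\qquad e_t=\int e^i_t\,d\lambda.$$
The sequence $V_t$ is nonincreasing and at most $K$. We will show that $V_t\le Ct^{-1/3}$.

For a vector $y$, let $\gamma_k(y)=\max_l(y_l+\varepsilon^i_l)-y_k-\varepsilon^i_k$. Adding a constant to all coordinates of $y$ changes neither $\gamma$ nor the best arm, so A4 applies at every value of $z_t$ and at averages of such values.

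Fix $t$, and abbreviate $a=a_t$, $m=m_t(\cdot,\theta)$, $z=z_t$, $d=d^i(z)$ and $X=\theta-z\in[-1,2]^K$. Then
$$r_l-r_k=X_l-X_k-\gamma_l(z)+\gamma_k(z).\tag{5}$$
By A4, for every $x>0$,
$$\lambda\{\gamma_l(z)\le x\text{ for some }l\ne d\}\le K^2x/\kappa.\tag{6}$$
By (5), the loss $\ell_d$ is at most $2|\Delta-z|$, and it is zero unless $\gamma_l(z)\le2|\Delta-z|$ for some $l\neq d$. So (6) gives $\mathbb E\,\ell_d\le CV_t$, and Lemma 1 yields
$$\int R^i_t\,d\lambda\le CV_t,\qquad\sum_{j\ge t}e_j\le CV_t.\tag{7}$$

For a bounded vector $F$ that is a function of $(\theta,b_{<t})$, let $N_t(F)=\mathbb E|\mathbb E_{t+1}F-\mathbb E_tF|$. This measures what one more sampled action reveals about $F$. Since $b_t$ is drawn from $m$,
$$\mathbb E[m\cdot(F-\mathbb E_tF)]=\mathbb E\big[(\mathbb E_{t+1}F-\mathbb E_tF)_{b_t}\big]\le N_t(F).\tag{8}$$

*Step 1: players nearly sort by taste.* Let $b'$ and $b''$ be copies of $b$ that, given $\theta$, are independent of each other and of everything else. Primes mark objects computed from them. Set $H=\mathbb E\,\gamma_a(z')$. By (5) at $z'$,
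$$H=\mathbb E[r_{d'}-r_a]+\mathbb E(\Delta-z')_a-\mathbb E(\Delta-z')_{d'}.$$
The first term equals $\mathbb E[r_d-r_a]$, which is at most $e_t$. The second is at most $N_t(\Delta)$ by (8), because $(\theta,b'_{<t},a)$ has the same law as $(\theta,b_{<t},b_t)$. The third is zero, because $d'$ depends only on $(i,b'_{<t})$. Hence
$$H\le e_t+N_t(\Delta).\tag{9}$$

*Step 2: independent samples nearly agree.* Let $\bar z=(z'+z'')/2$ and $\zeta=(z'-z'')/2$. Let $\zeta_l$ and $\zeta_k$ be the largest and smallest coordinates of $\zeta$, and put $x=\zeta_l-\zeta_k\in[0,1]$. Whatever the arm $a$,
$$\gamma_a(z')+\gamma_a(z'')\ge x-\gamma_l(\bar z)-\gamma_k(\bar z).$$
By A4, the right side is at least $x/2$ for a mass $\kappa x/2$ of players. The left side is always nonnegative, so $2H\ge\kappa\,\mathbb Ex^2/4$. Since $\zeta_K=0$, we have $|\zeta|^2\le Kx^2$. The pairs $(z,z')$ and $(z',z'')$ have the same law, so
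$$\|z-z'\|^2\le CH.\tag{10}$$

Let $q$ be the conditional distribution of $a$ given $(\theta,b_{<t})$. Conditionally on $(\theta,b_{<t},b'_{<t})$, the arms $a$ and $d'$ have distributions $q$ and $D(z')$. Let $\tilde H$ be the corresponding conditional mean of $\gamma_a(z')$. By (6) and Markov's inequality, the conditional probability that $a\ne d'$ is at most $K^2x/\kappa+\tilde H/x$ for every $x>0$. Optimizing over $x$ gives $|q-D(z')|^2\le C\tilde H$. Since $m=\mathbb E[q\mid\theta,b']$,
$$\|q-m\|^2+\|m-D(z')\|^2=\|q-D(z')\|^2\le CH.\tag{11}$$
Note also that $\|m-D(z)\|=\|m-D(z')\|$.

*Step 3: an upper bound on a concave score.* Let $\psi(x)=-(3-x)^2/8$. Its derivative is affine and lies in $[1/4,1]$ on $[-1,2]$. Define
$$F_k=\psi(X_k)-\psi(X_K),\qquad\Phi=\mathbb E_tF,\qquad\Lambda=\mathbb E[F_a-F_d].$$
Both $\mathbb E[(q-m)\cdot F']$ and $\mathbb E[D(z)\cdot(F-\Phi)]$ are zero. Therefore
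$$\Lambda=\mathbb E[(q-m)\cdot(F-F')]+\mathbb E[m\cdot(F-\Phi)]+\mathbb E[(m-D(z))\cdot\Phi].$$
Since $|F-F'|\le|z-z'|$, equations (8), (10) and (11) give
$$\Lambda\le CH+N_t(F)+C\sqrt H\,\|\Phi\|.\tag{12}$$

*Step 4: a lower bound on the score.* Let $w\in[0,1]$ be the period-$t$ payoff minus $\varepsilon^i_a$. Its mean given $(i,\theta,b_{<t},a)$ is $\theta_a$. Let $c$ be any arm determined by $(i,b_{<t})$. After period $t$, the player can select $c$ with probability $\psi'(w-z_a)$ and $a$ otherwise. Since $\psi'$ is affine, Lemma 1 and (5) give
$$e_t\ \ge\ \mathbb E[\psi'(X_a)(r_c-r_a)]\ \ge\ \mathbb E\Big[F_c-F_a+\tfrac18(X_c-X_a)^2-\gamma_c(z)\Big].$$
Add this inequality to the same inequality with $d$ in place of $c$. Using $(X_c-X_a)^2+(X_d-X_a)^2\ge(X_c-X_d)^2/2$, we obtain
$$2e_t+2\Lambda\ge\mathbb E\Big[F_c-F_d+\tfrac1{16}(X_c-X_d)^2-\gamma_c(z)\Big].\tag{13}$$
Define
$$U=\max_{k\ne l}\ \mathbb E_t\Big[F_l-F_k+\tfrac1{16}(X_l-X_k)^2\Big].$$
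We have $U\le2$, because $|F_l-F_k|\le|X_l-X_k|$ and $\mathbb E_t(X_l-X_k)^2\le1$. Considering the pairs $(k,K)$ and $(K,k)$ shows that $U\ge|\Phi_k|+\mathbb E_t(\Delta_k-z_k)^2/16$ for every $k$. Hence both $\|\Phi\|$ and $V_t$ are at most $C\|U\|$.

Let $(k,l)$ attain the maximum. Choose $c=l$ for the players with $d=k$ and $\gamma_l(z)<U/2$, and $c=d$ for all others. By A4, the right side of (13) is then at least $\kappa\|U\|^2/4$. Together with (12), this gives
$$\|U\|^2\le C\big(e_t+H+N_t(F)+\sqrt H\,\|U\|\big).$$
Absorb the last term into the left side and use (9). Writing $F^t$ for the vector $F$ of period $t$, we conclude that
$$V_t^2\le C\big(e_t+N_t(\Delta)+N_t(F^t)\big).\tag{14}$$

*Step 5: summing over periods.* We sum (14) over $n\le t<2n$. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give $\sum_tN_t(\Delta)\le\sqrt{nV_n}$. They also give $\sum_tN_t(F^n)\le\sqrt{nV_n}$, since $|F^n|\le|\Delta-z_n|$.

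Because $\psi$ is quadratic, $F^t_k-F^n_k$ equals $\theta_k(z_{t,k}-z_{n,k})/4$ plus a function of $b_{<t}$. Therefore
$$N_t(F^t)\le N_t(F^n)+\|z_t-z_n\|\,\|\mathbb E_{t+1}\theta-\mathbb E_t\theta\|.$$
Here $\|z_t-z_n\|^2\le V_n$ and $\sum_t\|\mathbb E_{t+1}\theta-\mathbb E_t\theta\|^2\le K$. So $\sum_tN_t(F^t)\le C\sqrt{nV_n}$. With (7) and $V_n\le K$, we obtain
$$nV_{2n}^2\le C\sqrt{nV_n}.$$
Thus $W_n=n^{1/3}V_n$ satisfies $W_{2n}^4\le CW_n$. Since $W_1\le K$, it is bounded along the powers of two. Monotonicity of $V_t$ then gives $V_t\le Ct^{-1/3}$ for all $t$, and (7) gives the bound on losses.

*Step 6: the level of quality.* Fix any player and $t\ge2$, and let $n=\lceil(t-1)/K\rceil$. Imagine her payoffs from each arm drawn in advance, and let $\bar w_k$ be the average of the first $n$ payoffs from arm $k$, net of $\varepsilon^i_k$. Then $\mathbb E\max_k(\bar w_k-\theta_k)^2\le K/n$.

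Before period $t$ she has played some arm $k$ at least $n$ times. She can therefore compute the estimate $z_t+(\bar w_k-z_{t,k})\mathbf 1$ of $\theta$. Its error is
$$(\Delta-z_t)+\big(\theta_k-\bar w_k-(\Delta-z_t)_k\big)\mathbf 1,$$
whose mean square is at most $C(V_t+1/t)$. The posterior mean does at least as well. The case $t=1$ is immediate. □
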